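# From Individual Fixed Effects to Parallel Trends: What Pre-Trends Guarantee about Persuasion Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jun and Lee identify forward and backward persuasion rates by imposing parallel trends on a transformation of cohort-level probabilities, which they distinguish from a model of individuals with fixed effects. We ask what such individuals imply for the cohort-level calculation. The two descriptions are compatible under arbitrary heterogeneity if and only if both the individual model and the cohort-level link are logit. In that case, parallel pre-trends force approximately parallel post-trends. We obtain the exact worst-case error in both persuasion rates. It does not depend on their denominators, it falls geometrically in the number of pre-treatment periods when time effects are distinct and bounded, and no link does better. We also characterize all feasible violations of parallel trends by one matrix inequality, and give explicit weights that retain the guarantee when pre-trends are not parallel.

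## 1. Introduction

A message reaches a crowd, but it persuades one person at a time. Some listeners already agree, some never will, and the rest lie in between. The persuasion rate of DellaVigna and Kaplan (2007), given a causal definition by Jun and Lee (2023), is designed for such mixed audiences.

Jun and Lee (2026), henceforth JL, bring forward and backward persuasion rates to staggered difference-in-differences (DID) designs. They average binary responses within cohort-period cells, apply a link function, and assume parallel trends on that scale. They stress that this is an assumption about cells and that they are not using a nonlinear panel model with individual fixed effects.

Cells nevertheless consist of individuals, and nonlinear links do not commute with averaging. This raises two questions. Can heterogeneous individuals who face common shocks produce JL's counterfactual at all? And how much persuasion can heterogeneity alone appear to generate after perfectly parallel pre-trends?

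The first question has a unique answer. Among all pairs of an individual response function and a cell-level link, only the logit paired with the logit always gives a counterfactual that some population could generate. A probit paired with a probit fails, and the identity link fails with every response function. This may be surprising, since the odds ratio is the standard example of a measure that does not survive aggregation.

The second question has a closed-form answer. Let $\lambda_t$ be the time effects in an individual logit model, and set
$$\kappa=\prod_k\tanh\bigl(|\lambda_t-\lambda_k|/4\bigr),$$
with one factor for each distinct pre-treatment time effect. If pre-trends are parallel in log odds, then JL's logit-link rates are within
$$\frac{4\kappa}{(1+\kappa)^2}$$
of the true rates, whatever the distributions of fixed effects. The constant is sharp. With four distinct pre-treatment time effects within one unit of $\lambda_t$, it is below $0.015$. A reweighted DID has the same guarantee without any parallel-trends assumption.

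These are results about population cell probabilities. They rely on a single common shock, and evaluating $\kappa$ requires panel data or a bound on that shock.

Section 2 discusses related work, and Section 3 gives the setup. Sections 4 and 5 answer the two questions. Section 6 treats nonparallel pre-trends, Section 7 revisits JL's application, and Section 8 concludes. Proofs are in the Appendix.

## 2. Motivating Application and Related Literature

### 2.1 Curriculum Reform

JL reanalyze the Chinese textbook reform studied by Cantoni et al. (2017). Each adoption cohort pools students from several provinces, so cohorts may differ in how polarized they are as well as in their average attitude. A common shock moves a polarized cohort less than an undecided one. JL's comparison of identity and logit links cannot detect this problem when two cohorts start at the same mean, because all links then give the same counterfactual.

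### 2.2 Nonlinear DID and Pre-Trends

Wooldridge (2023) studies parallel trends under a known link, and Roth and Sant'Anna (2023) study sensitivity to functional form. Boussim (2025) remarks that parallel log odds need not survive aggregation when mixing distributions differ. We determine exactly how far they can fail.

Rambachan and Roth (2023) let the researcher specify how pre-treatment violations restrict later ones. Here the restriction is derived from individual behavior. Extending the discrete-outcome bounds of Athey and Imbens (2006), Hounyo (2026) gives sharp bounds when one group's untreated probability is a fixed increasing function of the other's. Those bounds use the two neighboring pre-treatment values and are one-sided outside their range. Under our stronger model, every distinct pre-treatment value tightens the guarantee, and extrapolation is bounded on both sides.

### 2.3 Fixed Effects and Aggregation

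Chamberlain (2010) singles out the logit through the identification of slopes in short panels. Theorem 1 is a different characterization, based on aggregation. Its closest antecedent is Wang and Louis (2003), who find a special mixing distribution under which a conditional logit remains a logit marginally. In Theorem 1 the comparison distribution is arbitrary, and neither marginal curve need be logistic.

Cressie and Holland (1983) and Davezies, D'Haultfœuille, and Laage (2021) reduce logit mixtures to moment problems, and the latter obtain sharp bounds on average effects. Proposition 3 of their first version gives geometric shrinkage for an average marginal effect when index differences stay below $\log 5$. Exponential rates also appear in Chernozhukov et al. (2013) and Beyhum et al. (2026). Bounds on absolute error, however, do not control a ratio with a small denominator. Theorem 4 gives the exact minimax error for counterfactual log odds, for every configuration of time effects, and this does control persuasion rates.

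Our analytic tools are classical. Lemma 1 restates known facts about complete Bernstein functions (Schilling, Song, and Vondraček, 2012, Chapters 6–7). The change of mixing distribution in Theorem 1 is of the kind found in rank-one perturbation theory (Donoghue, 1965). Products such as $\kappa$ are Blaschke products, which govern the optimal recovery of analytic functions (Osipenko, 2000). To our knowledge, the characterization of the logit and the results on parallel trends and persuasion rates are new.

## 3. The Setup and Parameters

### 3.1 Persuasion Rates and Link-Based Counterfactuals

We use JL's notation. Periods are $t=0,\dots,T$, and $S_i\in\{1,\dots,T,\infty\}$ is the adoption date. The binary potential outcomes are $Y_{it}(s)$, and $Y_{it}=Y_{it}(S_i)$ is observed. Write
$$\pi_s=\mathbb P(S_i=s),\qquad \mu_{s,t}=\mathbb P(Y_{it}=1\mid S_i=s),\qquad \tau(s,t)=\mathbb P\{Y_{it}(\infty)=1\mid S_i=s\}.$$
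We consider only cohorts with $\pi_s>0$, and assume $\pi_\infty>0$.

**Assumption 1** (No Anticipation and No Backlash). *Given $S_i=s$, we have $Y_{it}(s)=Y_{it}(\infty)$ for $t<s$ and $Y_{it}(s)\ge Y_{it}(\infty)$ for $t\ge s$.*

The forward rate is the share persuaded among those who would not otherwise give the target response. The backward rate is the share persuaded among those who give it. Under Assumption 1, for $t\ge s$,
$$1-\theta^{(F)}(s,t)=\frac{1-\mu_{s,t}}{1-\tau(s,t)},\qquad 1-\theta^{(B)}(s,t)=\frac{\tau(s,t)}{\mu_{s,t}}.\tag{1}$$
Let $\mathcal S_j$ be the set of cohorts with $s+j\le T$. The event-study rates $\theta^{(r)}_{\rm ES}(j)$, $r\in\{F,B\}$, satisfy (1) with each numerator and denominator evaluated at $t=s+j$ and summed over $\mathcal S_j$ with weights $\pi_s$.

A *link* is a twice continuously differentiable function $\Lambda:(0,1)\to\mathbb R$ with $\Lambda'>0$. JL's counterfactual is
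$$\psi_{s,t}(\Lambda)=\Lambda^{-1}\{\Lambda(\mu_{s,s-1})+\Lambda(\mu_{\infty,t})-\Lambda(\mu_{\infty,s-1})\}.$$
It is *admissible* if the expression in braces lies in the range of $\Lambda$. The reported rates $\theta^{(r)}(s,t;\Lambda)$ and $\theta^{(r)}_{\rm ES}(j;\Lambda)$ use $\psi$ in place of $\tau$. Throughout, a negative reported rate is replaced by zero. Cohort $s$ has *$\Lambda$-parallel pre-trends* if $\Lambda(\mu_{s,k})-\Lambda(\mu_{\infty,k})$ is the same for all $k<s$.

### 3.2 Individuals within Cells

Let $H$ be a strictly increasing distribution function on $\mathbb R$ with density $h$. Set $H(-\infty)=0$ and $H(\infty)=1$.

**Assumption 2** (Individual Fixed Effects). *There are time effects $\lambda_t\in\mathbb R$ and individual effects $\alpha_i\in[-\infty,\infty]$ such that*
$$\mathbb P\{Y_{it}(\infty)=1\mid\alpha_i,S_i\}=H(\alpha_i+\lambda_t).$$
*The distribution $G_s$ of $\alpha_i$ given $S_i=s$ is not a point mass at $\infty$ or at $-\infty$.*

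Infinite effects represent people whose untreated response never changes. The assumption leaves serial dependence, treatment effects, and the relation between $\alpha_i$ and $S_i$ unrestricted. It gives $\tau(s,t)=m_{G_s}(\lambda_t)\in(0,1)$, where
$$m_G(\lambda)=\int H(\alpha+\lambda)\,dG(\alpha).$$
Let $\mathcal M_H$ be the set of these curves. We write $L(z)=1/(1+e^{-z})$ and $\operatorname{logit}=L^{-1}$.

## 4. Links That Survive Aggregation

Admissibility asks that the counterfactual be a probability. It is natural to ask also that some population could produce it.

Call the pair $(H,\Lambda)$ *coherent* if the following holds in every design satisfying Assumption 2. Whenever cohort $s$ has $\Lambda$-parallel pre-trends and $\psi_{s,t}(\Lambda)$ is admissible, some $G$ satisfies
$$m_G(\lambda_k)=\mu_{s,k}\quad\text{for all }k<s,\qquad m_G(\lambda_t)=\psi_{s,t}(\Lambda).$$
Under an incoherent pair, a design can pass every placebo test and still yield an impossible counterfactual.

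**Theorem 1** (Only the Logit Is Coherent). *The pair $(H,\Lambda)$ is coherent if and only if $H$ is logistic up to location and scale and $\Lambda$ is an increasing affine transformation of the logit. The equivalence also holds if all fixed effects are required to be finite.*

*When $H=L$, for every $G_\infty$ and every $\delta\in\mathbb R$ there is exactly one $G$ such that $\operatorname{logit}m_G(\lambda)=\operatorname{logit}m_{G_\infty}(\lambda)+\delta$ for all $\lambda$.*

The required $G$ is generally not a translate of $G_\infty$. For example, let half of the comparison group have $\alpha_i=0$, let three quarters of the treated cohort have $\alpha_i=\log2$, and give everyone else $\alpha_i=-\infty$. The two odds are $e^\lambda/(2+e^\lambda)$ and $3e^\lambda/(2+e^\lambda)$, so log odds are parallel under every sequence of shocks.

Sufficiency, and everything that follows, rests on a description of $\mathcal M_L$. Let $\Sigma=\{\lambda\in\mathbb C:|\operatorname{Im}\lambda|<\pi\}$. Let $\mathcal D$ be the set of functions $d:\mathbb R\to\mathbb R$ that extend to analytic maps from $\Sigma$ into $\Sigma$. This set is convex, and it is closed under a change of sign and under adding real constants.

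**Lemma 1** (Cell Curves and Their Gaps). *A function $m:\mathbb R\to(0,1)$ belongs to $\mathcal M_L$ if and only if $\lambda\mapsto2\operatorname{logit}m(\lambda)-\lambda$ belongs to $\mathcal D$. Moreover,*
$$\{\operatorname{logit}m_1-\operatorname{logit}m_2:\ m_1,m_2\in\mathcal M_L\}=\mathcal D.$$

## 5. Identification Through Pre-Trends

Coherence shows that JL's logit counterfactual could be correct. We now ask how wrong it can be.

Let $\mathcal K_s\subseteq\{0,\dots,s-1\}$ contain $s-1$ and exactly one period for each distinct pre-treatment time effect. For $t\ge s$, define
$$\kappa_{s,t}=\prod_{k\in\mathcal K_s}\tanh\frac{|\lambda_t-\lambda_k|}{4},\qquad b_{s,t}=4\operatorname{artanh}\kappa_{s,t},\qquad E_{s,t}=1-e^{-b_{s,t}}=\frac{4\kappa_{s,t}}{(1+\kappa_{s,t})^2}.$$

**Theorem 2** (Sharp Error Bound for Persuasion Rates). *Maintain Assumptions 1 and 2 with $H=L$, fix any time effects, and let $r\in\{F,B\}$.*

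*(i) If cohort $s$ has logit-parallel pre-trends, then*
$$|\operatorname{logit}\tau(s,t)-\operatorname{logit}\psi_{s,t}(\operatorname{logit})|\le b_{s,t},\qquad |\theta^{(r)}(s,t;\operatorname{logit})-\theta^{(r)}(s,t)|\le E_{s,t}.$$
*If all cohorts in $\mathcal S_j$ do, then $|\theta^{(r)}_{\rm ES}(j;\operatorname{logit})-\theta^{(r)}_{\rm ES}(j)|\le\max_{s\in\mathcal S_j}E_{s,s+j}$.*

*(ii) For every $\varepsilon>0$, there is a population in which nobody is persuaded, $\mu_{s,k}=\mu_{\infty,k}$ for all $k<s$, and $\theta^{(r)}(s,t;\Lambda)\ge E_{s,t}-\varepsilon$ for every link $\Lambda$.*

Thus $E_{s,t}$ is the supremum of the spurious persuasion that the logit calculation can report after parallel pre-trends. By part (ii), no other link has a smaller worst-case error, and agreement among links adds nothing to the guarantee. The bound holds however small the denominators in (1) are, because an error in log odds changes both $\tau$ and $1-\tau$ by a bounded factor.

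**Table 1. The bound $E_{s,t}$ with $K$ distinct pre-treatment time effects within $R$ of $\lambda_t$**

| | $K=1$ | $K=2$ | $K=3$ | $K=4$ | $K=6$ |
|---|---|---|---|---|---|
| $R=0.5$ | 0.393 | 0.060 | 0.008 | 0.001 | <0.001 |
| $R=1$ | 0.632 | 0.214 | 0.057 | 0.014 | 0.001 |
| $R=2$ | 0.865 | 0.580 | 0.327 | 0.167 | 0.038 |

*Notes: Entries evaluate $4\kappa/(1+\kappa)^2$ at $\kappa=\tanh^K(R/4)$.*

No smoothness in calendar time is assumed. What matters is the variety of shocks seen before treatment, and a repeated shock adds no information.

JL's baseline is the identity link. It has a related guarantee, stated for the trend.

**Corollary 1** (Identity Link). *Maintain Assumptions 1 and 2 with $H=L$. Suppose that cohort $s$ has identity-parallel pre-trends and $|\mathcal K_s|\ge2$. Let $\kappa'$ be the product $\kappa_{s,t}$ without the factor $k=s-1$. Then*
$$\tau(s,t)-\mu_{s,s-1}=e^{\xi}(\mu_{\infty,t}-\mu_{\infty,s-1})\quad\text{for some }|\xi|\le4\operatorname{artanh}\kappa'.$$

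With one pre-treatment period, the identity link can be far worse than the logit. Suppose that the comparison probability falls by $c>0$, while the treated cohort stays at $c+\varepsilon$ and nobody is persuaded. The reported backward rate is $c/(c+\varepsilon)$, which approaches one as $\varepsilon\to0$, however small the shock.

**Remark 1** (Learning the Time Effects). Suppose that panel data are available and that untreated responses in periods $k$ and $t$ are independent given $(\alpha_i,S_i)$. Let $p_{01}$ and $p_{10}$ be the comparison-group probabilities of $(Y_{ik},Y_{it})=(0,1)$ and $(1,0)$, assumed positive. Then $e^{\lambda_t-\lambda_k}=p_{01}/p_{10}$ (Chamberlain, 1980), so the corresponding factor of $\kappa_{s,t}$ is
$$\frac{|\sqrt{p_{01}}-\sqrt{p_{10}}|}{\sqrt{p_{01}}+\sqrt{p_{10}}}.$$

For cross-sections, differentiation gives $(\operatorname{logit}m_G)'=1-\rho$, where $\rho=\operatorname{Var}_G\{L(\alpha+\lambda)\}/\{m_G(1-m_G)\}$ is the share of outcome variance due to fixed effects. This is the attenuation factor of Neuhaus, Kalbfleisch, and Hauck (1991). If $\rho\le\bar\rho<1$ in the comparison group on the interval spanned by the time effects, then
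$$\kappa_{s,t}\le\prod_{k\in\mathcal K_s}\tanh\frac{|\operatorname{logit}\mu_{\infty,t}-\operatorname{logit}\mu_{\infty,k}|}{4(1-\bar\rho)}.\tag{2}$$
Heterogeneity in the treated cohort remains unrestricted.

**Remark 2** (Richer Individual Behavior). Theorems 2–4 use Assumption 2 only through the membership of cell curves in $\mathcal M_L$, which is closed under mixing. By Lemma 1, this class contains $L(\alpha+\gamma\lambda)$ for $0\le\gamma\le1$. The theorems therefore cover individual response probabilities
$$\underline p_i+(\bar p_i-\underline p_i)L(\alpha_i+\gamma_i\lambda_t),\qquad 0\le\underline p_i\le\bar p_i\le1,\quad 0\le\gamma_i\le1.$$
This allows for response error and unequal sensitivity to the shock. The formulas in Remark 1 are specific to Assumption 2.

## 6. Nonparallel Pre-Trends

### 6.1 Sharp Sets under Full and Limited Information

Write $\boldsymbol\lambda=(\lambda_0,\dots,\lambda_T)$ and $\delta_{s,t}=\operatorname{logit}\tau(s,t)-\operatorname{logit}\tau(\infty,t)$. For $d\in\mathbb R^{T+1}$, define
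$$P(d)=\left[\frac{\cosh\{(d_t-d_u)/4\}}{\cosh\{(\lambda_t-\lambda_u)/4\}}\right]_{t,u=0}^{T}.$$

**Theorem 3** (Feasible Paths and Violations). *Let $H=L$ and fix $\boldsymbol\lambda$.*

*(i) A vector $\tau\in(0,1)^{T+1}$ equals $(m_G(\lambda_t))_t$ for some $G$ if and only if $P(2\operatorname{logit}\tau-\boldsymbol\lambda)$ is positive semidefinite.*

*(ii) A vector $\delta\in\mathbb R^{T+1}$ equals $(\delta_{s,t})_t$ for some $(G_s,G_\infty)$ if and only if $P(\delta)$ is positive semidefinite.*

Part (i) is a cell-level form of the moment conditions cited in Section 2.3. Adding $\tau_t=\mu_{s,t}$ for $t<s$ and $\tau_t\le\mu_{s,t}$ for $t\ge s$ gives the sharp set of counterfactual paths, given $\boldsymbol\lambda$ and the cell probabilities. Any such path is realized by persuading each person with $Y_{it}(\infty)=0$ with probability $(\mu_{s,t}-\tau_t)/(1-\tau_t)$. Paths can be chosen separately across cohorts, so (1) delivers the sharp sets for all cohort-time and event-study rates.

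Part (ii) serves a reader who knows $\boldsymbol\lambda$ and the logit placebo coefficients but not the cell probabilities. Since $P(\delta)$ depends only on differences, it describes exactly which post-treatment violations can accompany those coefficients.

### 6.2 Reweighting the Pre-Treatment Periods

Fix $(s,t)$. For $k,l\in\mathcal K_s$, let
$$C_{kl}=\operatorname{sech}\frac{\lambda_k-\lambda_l}{4},\qquad c_k=\operatorname{sech}\frac{\lambda_t-\lambda_k}{4},\qquad w_k=\frac{c_k\,(C^{-1}c)_k}{1-\kappa_{s,t}^2}.$$
Define two counterfactuals by
$$\operatorname{logit}\psi^{w}_{s,t}=\operatorname{logit}\mu_{\infty,t}+\sum_{k\in\mathcal K_s}w_k(\operatorname{logit}\mu_{s,k}-\operatorname{logit}\mu_{\infty,k}),$$
$$\operatorname{logit}\psi^{*}_{s,t}=\frac{\lambda_t}{2}+\sum_{k\in\mathcal K_s}w_k\Bigl(\operatorname{logit}\mu_{s,k}-\frac{\lambda_k}{2}\Bigr).$$

**Theorem 4** (Persuasion Rates without Parallel Trends). *Maintain Assumptions 1 and 2 with $H=L$. The matrix $C$ is invertible and the weights sum to one. Whatever the pre-trends are, the following hold.*

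*(i) $|\operatorname{logit}\tau(s,t)-\operatorname{logit}\psi^w_{s,t}|\le b_{s,t}$. Both rates computed from $\psi^w_{s,t}$ have error at most $E_{s,t}$.*

*(ii) $|\operatorname{logit}\tau(s,t)-\operatorname{logit}\psi^*_{s,t}|\le b_{s,t}/2$. Both rates computed from $\psi^*_{s,t}$ have error at most $2\kappa_{s,t}/(1+\kappa_{s,t})$.*

*(iii) No function of $\boldsymbol\lambda$ and the observed cell probabilities approximates $\operatorname{logit}\tau(s,t)$ with worst-case error below $b_{s,t}/2$.*

*The bounds on rates extend to event-study rates on taking the maximum over $\mathcal S_j$.*

The first counterfactual replaces JL's single base period with a weighted combination of base periods. The second also replaces the comparison group's log odds with $\lambda_t/2$. This removes that group's unknown heterogeneity and halves the error in log odds.

The weights can be negative, and they can be large when pre-treatment time effects are close together. They then amplify sampling error, so a statistically insignificant pre-trend is not enough to invoke Theorem 2. Parts (i) and (ii) hold for any nonempty subset of $\mathcal K_s$, with $\kappa_{s,t}$ and $w$ recomputed, which allows bias to be traded against variance.

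## 7. Empirical Example: Curriculum Persuasion

JL's Table 4 implies comparison-group probabilities of about $0.92$, $0.81$, $0.70$, and $0.79$ for trust in the central government in entry years 2006–2009. The log odds are $2.40$, $1.45$, $0.84$, and $1.32$. Table 2 applies (2), allowing fixed effects to explain up to half of the outcome variance in that group.

**Table 2. Bounds on $E_{s,t}$ with $\bar\rho=1/2$**

| Adoption cohort | $t=2007$ | $t=2008$ | $t=2009$ |
|---|---|---|---|
| 2007 | 0.85 | 0.96 | 0.88 |
| 2008 | | 0.54 | 0.12 |
| 2009 | | | 0.03 |

*Notes: The calculation uses rounded published estimates and ignores sampling error. The bounds apply to JL's logit-link rates if population pre-trends are logit-parallel, and to the rates based on $\psi^w$ regardless.*

The bound is weak for the 2007 cohort, which has one pre-treatment year. It is much tighter for later cohorts in 2009, when the comparison group returns almost to its 2007 level. JL's Tables 2 and 4 imply a logit-link forward rate of about $0.6$ for the 2008 cohort in that year. Under the stated conditions, heterogeneity could account for at most $0.12$ of it.

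## 8. Conclusion

Cell-level parallel trends and individual fixed effects are compatible under arbitrary heterogeneity only in the logit case. In that case, pre-treatment cells restrict the counterfactual by an amount that can be computed exactly, and the restriction passes to persuasion rates regardless of their denominators. We have not treated several common shocks or the optimal choice of weights in finite samples. Both are natural next steps.

## Appendix: Proofs of the Results in the Main Text

Let $\mathbb D$ be the open unit disk. We use four classical results. The first three are in Garnett (2007, Chapter I), and the last is in Katznelson (2004, Section VIII.6).

- **Herglotz.** A positive harmonic function on $\mathbb D$ equals $\int(1-|z|^2)|e^{i\omega}-z|^{-2}d\sigma(\omega)$ for a finite positive measure $\sigma$.
- **Schwarz.** If an analytic $\varphi:\mathbb D\to\mathbb D$ vanishes at distinct points $z_k$, then $|\varphi(z)|\le\prod_k|z-z_k|/|1-\bar z_kz|$.
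- **Pick.** For finitely many distinct $z_t\in\mathbb D$, an analytic $\varphi$ with $|\varphi|\le1$ and $\varphi(z_t)=y_t$ exists if and only if $[(1-y_t\bar y_u)/(1-z_t\bar z_u)]$ is positive semidefinite.
- **Wiener.** If $f,h\in L^1(\mathbb R)$ and the Fourier transform $\hat f$ has compact support on which $\hat h$ has no zero, then $f=h*\nu$ for some $\nu\in L^1(\mathbb R)$.

### A.1 Proof of Lemma 1

The map $x=e^{\lambda/2}$ takes $\Sigma$ conformally onto $\mathbb C_+=\{\operatorname{Re}x>0\}$. Put $d=2\operatorname{logit}m-\lambda$ and $Z=e^{-d/2}=x(1-m)/m$, so that
$$\frac mx=\frac1{x+Z}.\tag{3}$$
Then $d\in\mathcal D$ if and only if $Z$, as a function of $x$, extends to an analytic map from $\mathbb C_+$ into $\mathbb C_+$.

Suppose that $m=m_G$. Then
$$\frac mx=\int\frac{dG(\alpha)}{x+e^{-\alpha}/x},$$
with integrand zero at $\alpha=-\infty$. For $x\in\mathbb C_+$, the integrand lies in $\{1/(x+\zeta):\operatorname{Re}\zeta\ge0\}\cup\{0\}$, which is the closed disk with diameter $[0,1/\operatorname{Re}x]$. The integral is therefore analytic in $x$, and by convexity it lies in the same disk. It is nonzero, because the integrand has positive real part when $\alpha>-\infty$. By (3), $Z$ extends analytically with $\operatorname{Re}Z\ge0$. Since $Z>0$ for real $x$, the minimum principle gives $\operatorname{Re}Z>0$ throughout.

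Conversely, suppose that $Z$ maps $\mathbb C_+$ into itself. Then (3) has positive real part. Apply Herglotz's theorem in the variable $z=(x-1)/(x+1)$ and substitute $v=(1-\cos\omega)/2$. For real $x$, the kernel becomes $x/(vx^2+1-v)$. Hence, for a finite positive measure $\sigma$ on $[0,1]$,
$$m(\lambda)=\int\frac{e^\lambda}{ve^\lambda+1-v}\,d\sigma(v).$$
Since $m<1$, monotone convergence as $\lambda\to\infty$ gives $\int v^{-1}d\sigma\le1$. In particular, $\sigma(\{0\})=0$. For $v>0$, the integrand equals $v^{-1}L(\operatorname{logit}v+\lambda)$. Let $G$ be the image of $v^{-1}d\sigma(v)$ under the logit, with the remaining mass placed at $-\infty$. Then $m=m_G$.

Finally, every difference of two such log-odds curves has the form $(d_1-d_2)/2$ with $d_1,d_2\in\mathcal D$, and so lies in $\mathcal D$. Every $d\in\mathcal D$ arises from the pair $L\{(\lambda\pm d)/2\}$. ∎

### A.2 Proof of Theorem 1

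**Sufficiency.** After relocating and rescaling the effects, take $H=L$. An affine change of link has no effect, so take $\Lambda=\operatorname{logit}$. Because $\mathcal D$ is closed under adding constants, Lemma 1 gives a $G$ with $\operatorname{logit}m_G=\operatorname{logit}m_{G_\infty}+\delta$. Taking $\delta$ to be the common pre-treatment gap proves coherence.

The limits of $m_G$ at $-\infty$ and $\infty$ are $G(\{\infty\})$ and $1-G(\{-\infty\})$. Thus $G$ is concentrated on $\mathbb R$ whenever $G_\infty$ is. These limits determine the masses at infinity. The derivative $m_G'$ determines the rest of $G$, because the logistic characteristic function has no zeros. This proves uniqueness.

**Necessity.** Suppose that $(H,\Lambda)$ is coherent, and write $g_\delta=\Lambda^{-1}(\Lambda+\delta)$ wherever it is defined. The probability measures on $[-\infty,\infty]$ form a weakly compact set, on which $G\mapsto m_G(\lambda)$ is continuous.

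*Step 1: every $g_\delta$ preserves $\mathcal M_H$.* Take $G_\infty$ concentrated on $\mathbb R$, and let $J\subseteq\mathbb R$ be a set on which $g_\delta\circ m_{G_\infty}$ is defined. At any one point of $J$, this function is matched by $m_G$ for a point mass $G$. If some $G$ matches it at $\lambda_0,\dots,\lambda_{n-1}\in J$, use that $G$ for cohort $s=n$. Its pre-trends are $\Lambda$-parallel, so coherence gives a match at any further $\lambda_n\in J$ as well. By induction and the finite intersection property, a single $G$ on $[-\infty,\infty]$ matches it on all of $J$.

Suppose that $M=\sup\Lambda<\infty$. Choose $0<\delta<M-\Lambda\{H(0)\}$ and $\lambda^*>0$ with $\Lambda\{H(\lambda^*)\}+\delta=M$. Let $G_\infty$ be the point mass at zero and let $J=[0,\lambda^*)$. The matching $G$ has $m_G(\lambda^*)=1$ by continuity. It is therefore the point mass at $\infty$, contradicting $m_G(0)<1$. Likewise, $\inf\Lambda=-\infty$.

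Thus each $g_\delta$ is an increasing $C^2$ bijection of $(0,1)$. Approximate an arbitrary $G_\infty$ by distributions on $\mathbb R$ and take a convergent subsequence of the matching distributions. This yields
$$g_\delta\circ m\in\mathcal M_H\qquad\text{for all }m\in\mathcal M_H,\ \delta\in\mathbb R.\tag{4}$$
The argument applies under either convention about infinite effects, and the remaining steps use only (4).

*Step 2: two opposite perturbations.* The only increasing affine bijection of $(0,1)$ is the identity, so $g_1''$ is nonzero at some point. At the image of that point, the inverse map $g_{-1}$ has a second derivative of the opposite sign. Let $(g,p)$ be either map with its point. Put $a=g''(p)/\{2g'(p)\}$ and $\eta=\varepsilon/|a|$.

For small $\varepsilon>0$, the curve $p+\eta H$ lies in $\mathcal M_H$: place mass $p$ at $\infty$, mass $\eta$ at zero, and the rest at $-\infty$. By (4), $g(p+\eta H)=m_G$ for some $G$. Its limits show that $G(\{\infty\})=g(p)$ and $G(\mathbb R)=g(p+\eta)-g(p)$. The normalized restriction $Q$ of $G$ to $\mathbb R$ therefore satisfies
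$$m_Q=\frac{g(p+\eta H)-g(p)}{g(p+\eta)-g(p)}=H-a\eta H(1-H)+o(\varepsilon),$$
uniformly in $\lambda$, by Taylor's theorem. The two signs of $a$ give probability measures $Q_\varepsilon^\pm$ on $\mathbb R$ with
$$m_{Q_\varepsilon^\pm}=H\pm\varepsilon H(1-H)+o(\varepsilon)\quad\text{uniformly in }\lambda.\tag{5}$$

*Step 3: these measures concentrate at zero.* Choose a smooth even probability density $\chi$ supported in a compact interval around zero on which $\hat h\ne0$. Set $K(\alpha)=\int\cos(\omega\alpha)\chi(\omega)\,d\omega$. Then $K$ is a Schwartz function with $K(0)=1$, $K''(0)<0$, and $K(\alpha)<1$ for $\alpha\ne0$. Hence $1-K(\alpha)\ge c_0\min(\alpha^2,1)$ for some $c_0>0$.

Wiener's lemma gives $K'=h*\nu$ with $\nu\in L^1$. Integrating gives $K(\alpha)=\int H(\alpha-u)\nu(u)\,du$. By (5),
$$\int(1-K)\,d(Q_\varepsilon^++Q_\varepsilon^-)=\int\bigl(2H-m_{Q_\varepsilon^+}-m_{Q_\varepsilon^-}\bigr)(-u)\,\nu(u)\,du=o(\varepsilon).$$
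Consequently,
$$\int\min(\alpha^2,1)\,dQ_\varepsilon^+(\alpha)=o(\varepsilon).\tag{6}$$

*Step 4: $H$ is logistic.* For a smooth compactly supported $\phi$, the function $A(\alpha)=\int\phi(\lambda)H(\alpha+\lambda)\,d\lambda$ is bounded and has a bounded second derivative. Also, $A'(0)=\int\phi h$. Therefore
$$A(\alpha)-A(0)=A'(0)\,\alpha\,\mathbf 1\{|\alpha|\le1\}+O\{\min(\alpha^2,1)\}.$$
Integrate against $Q_\varepsilon^+$ and write $\beta_\varepsilon=\int_{[-1,1]}\alpha\,dQ_\varepsilon^+$. Equations (5) and (6) give
$$\varepsilon\int\phi\,H(1-H)=\beta_\varepsilon\int\phi\,h+o(\varepsilon).$$
For one nonzero $\phi\ge0$, both integrals are positive, so $\beta_\varepsilon/\varepsilon$ tends to some $\beta>0$. Since $\beta_\varepsilon$ does not depend on $\phi$, it follows that $H(1-H)=\beta h$ almost everywhere. The locally absolutely continuous function $\operatorname{logit}H$ thus has derivative $1/\beta$, and $H$ is logistic.

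*Step 5: $\Lambda$ is the logit.* Normalize $H=L$. Jensen's inequality gives $0\le m'\le m(1-m)$ for $m\in\mathcal M_L$, so $\operatorname{logit}m$ is nondecreasing and 1-Lipschitz. By (4), this applies to $\operatorname{logit}\circ g_\delta\circ L$ and to its inverse, $\operatorname{logit}\circ g_{-\delta}\circ L$. Both must be translations. With $U=\operatorname{logit}\circ\Lambda^{-1}$, the difference $U(z+\delta)-U(z)$ is therefore free of $z$ for every $\delta$. Hence $U'$ is constant. ∎

### A.3 Proof of Theorem 2

We first record how errors in log odds pass to persuasion rates.

**Lemma 2** (From Log Odds to Rates). *Under Assumption 1, suppose that $|\operatorname{logit}\tau-\operatorname{logit}\psi|\le b$ in every cell entering a cohort-time or event-study rate. Then the rate computed from $\psi$ has error at most $1-e^{-b}$.*

*Proof.* The functions $\log L$ and $\log(1-L)$ are 1-Lipschitz. Thus $\psi/\tau$ and $(1-\psi)/(1-\tau)$ lie in $[e^{-b},e^b]$, and so do the ratios of their weighted sums. Let $u\in[0,1]$ be one minus the true rate, and let $v$ be one minus the computed rate. By (1), $e^{-b}u\le v\le e^bu$. Truncating $v$ at one preserves these inequalities. Hence $|u-v|\le(1-e^{-b})\max(u,v)\le1-e^{-b}$. ∎

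(i) The map $\lambda\mapsto\tanh(\lambda/4)$ takes $\Sigma$ conformally onto $\mathbb D$. Thus $d\in\mathcal D$ if and only if
$$\tanh\{d(\lambda)/4\}=\varphi\{\tanh(\lambda/4)\}\tag{7}$$
for an analytic $\varphi:\mathbb D\to\mathbb D$ that is real on $(-1,1)$. If $d$ vanishes at distinct points $\lambda_k$, Schwarz's inequality and the subtraction formula for $\tanh$ give
$$\tanh\frac{|d(\lambda)|}{4}\le\prod_k\tanh\frac{|\lambda-\lambda_k|}{4},\qquad\lambda\in\mathbb R.\tag{8}$$
Take $d=\operatorname{logit}m_{G_s}-\operatorname{logit}m_{G_\infty}-\delta_{s,s-1}$. It belongs to $\mathcal D$ by Lemma 1, and it vanishes at $\lambda_k$ for $k\in\mathcal K_s$. Moreover, $d(\lambda_t)=\operatorname{logit}\tau(s,t)-\operatorname{logit}\psi_{s,t}(\operatorname{logit})$. Apply (8) and Lemma 2.

(ii) Define
$$d^*(\lambda)=\pm4\operatorname{artanh}\prod_{k\in\mathcal K_s}\tanh\frac{\lambda-\lambda_k}{4},\tag{9}$$
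with the sign chosen so that $d^*(\lambda_t)=b_{s,t}$. The product has modulus below one on $\Sigma$, so $d^*\in\mathcal D$. For every $a\in\mathbb R$, Lemma 1 supplies distributions with
$$\operatorname{logit}m_{G_s}=a+\frac{\lambda+d^*}{2},\qquad\operatorname{logit}m_{G_\infty}=a+\frac{\lambda-d^*}{2}.$$
The two cohorts have equal pre-treatment probabilities, so $\psi_{s,t}(\Lambda)=\mu_{\infty,t}$ for every link. Let treatment have no effect. Then $\operatorname{logit}\mu_{s,t}-\operatorname{logit}\mu_{\infty,t}=b_{s,t}$. The reported forward rate $1-(1-\mu_{s,t})/(1-\mu_{\infty,t})$ tends to $1-e^{-b_{s,t}}$ as $a\to\infty$. The reported backward rate $1-\mu_{\infty,t}/\mu_{s,t}$ has the same limit as $a\to-\infty$. ∎

### A.4 Proof of Corollary 1

The identity $L(x)-L(y)=(1-e^{y-x})L(x)\{1-L(y)\}$ gives
$$m_G(\lambda)-m_G(\lambda_{s-1})=(1-e^{\lambda_{s-1}-\lambda})\,n_G(\lambda),$$
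where
$$n_G(\lambda)=\int_{\mathbb R}L(\alpha+\lambda)\{1-L(\alpha+\lambda_{s-1})\}\,dG(\alpha).$$
Either $n_G\equiv0$, or $n_G\in\mathcal M_L$ after the missing mass is placed at $-\infty$. Parallel pre-trends imply $n_{G_s}(\lambda_k)=n_{G_\infty}(\lambda_k)$ for $k$ in the nonempty set $\mathcal K_s\setminus\{s-1\}$.

If one function is zero, both are, and we take $\xi=0$. Otherwise, Lemma 1 and (8) bound the difference of their logits at $\lambda_t$ by $4\operatorname{artanh}\kappa'$. Since $\log L$ is 1-Lipschitz, the same bound holds for $\xi=\log\{n_{G_s}(\lambda_t)/n_{G_\infty}(\lambda_t)\}$. ∎

### A.5 Proof of Theorem 3

By Lemma 1, both parts follow from one claim: some function in $\mathcal D$ takes the value $d_t$ at $\lambda_t$ for all $t$ if and only if $P(d)$ is positive semidefinite.

If $\lambda_t=\lambda_u$, either condition forces $d_t=d_u$, the second through a $2\times2$ minor. We may therefore delete repeated time effects. Put $z_t=\tanh(\lambda_t/4)$ and $y_t=\tanh(d_t/4)$. The identity
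$$1-\tanh a\tanh b=\frac{\cosh(a-b)}{\cosh a\cosh b}$$
shows that Pick's matrix equals $VP(d)V$, where $V$ is diagonal with positive entries $\cosh(\lambda_t/4)/\cosh(d_t/4)$. Necessity follows from (7).

For sufficiency, take Pick's interpolant $\varphi$ and replace it by $\{\varphi(z)+\overline{\varphi(\bar z)}\}/2$. This function interpolates the same values and is real on $(-1,1)$. Since $|y_t|<1$, it maps into $\mathbb D$ by the maximum principle. Equation (7) then defines the required member of $\mathcal D$. ∎

### A.6 Proof of Theorem 4

Write $\kappa=\kappa_{s,t}$, $b=b_{s,t}$, and $x_k=e^{\lambda_k/2}$. Since $C_{kl}=2\sqrt{x_kx_l}/(x_k+x_l)$, Cauchy's determinant formula gives
$$\det C=\prod_{k<l}\tanh^2\frac{\lambda_k-\lambda_l}{4}>0.$$
Apply the same formula with period $t$ appended and take the ratio of determinants. This gives $1-c^\top C^{-1}c=\kappa^2$, so $\sum_kw_k=1$.

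We claim that
$$\Bigl|d(\lambda_t)-\sum_kw_kd(\lambda_k)\Bigr|\le b\qquad\text{for all }d\in\mathcal D.\tag{10}$$
If $\kappa=0$, then $\lambda_t=\lambda_k$ for some $k$, the vector $w$ puts all its weight on $k$, and (10) is immediate.

Suppose that $\kappa>0$, and put $\gamma=\cosh(b/4)=(1-\kappa^2)^{-1/2}$. Restrict $P$ to the periods $\mathcal K_s\cup\{t\}$, identifying a function with its values at those time effects. For $d^*$ in (9),
$$P(d^*)=\begin{pmatrix}C&\gamma c\\ \gamma c^\top&1\end{pmatrix}.$$
With $v=(-\gamma c^\top C^{-1},\,1)^\top$, we have $v^\top P(d^*)v=1-\gamma^2(1-\kappa^2)=0$.

Because $\mathcal D$ is convex, the claim in Section A.5 shows that $q(\varepsilon)=v^\top P\{(1-\varepsilon)d^*+\varepsilon d\}v$ is nonnegative on $[0,1]$. Since $q(0)=0$, we have $q'(0)\ge0$. Diagonal entries are constant, and entries indexed by two pre-treatment periods have derivative zero at $\varepsilon=0$. Hence
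$$0\le q'(0)=-\frac\gamma2\sinh\frac b4\;\sum_kc_k(C^{-1}c)_k\{d(\lambda_t)-d(\lambda_k)-b\}.$$
This says that $d(\lambda_t)-\sum_kw_kd(\lambda_k)\le b$. Applying it to $-d$ proves (10).

For part (i), apply (10) to $\operatorname{logit}m_{G_s}-\operatorname{logit}m_{G_\infty}$. For part (ii), apply it to $2\operatorname{logit}m_{G_s}-\lambda$. Lemma 2 gives the bounds on cohort-time and event-study rates, using $1-e^{-b/2}=2\kappa/(1+\kappa)$.

For part (iii), consider two populations with $\operatorname{logit}m_{G_s}=(\lambda\pm d^*)/2$. Give them the same distributions in all other cohorts, and set all treated outcomes to one. Their observed cell probabilities coincide, while their values of $\operatorname{logit}\tau(s,t)$ differ by $b$. Any approximation errs by at least $b/2$ in one of them. ∎
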